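\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\med}{\textsc{med}}
\newcommand{\mc}{\textsc{mc}}
\newcommand{\mcc}{\textsc{mcc}}
\newcommand{\ra}{\textsc{ra}}
\newcommand{\rest}[2]{{#1}_{\downarrow #2}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Agenda Separability with Symmetry or Efficiency:\\ Characterizations of Scoring Rules and of the Median Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agenda separability asks a judgment aggregation rule to treat logically independent parts of an agenda separately. Lang, Slavkovik and Vesic asked which rules satisfy it, or its stronger overlapping version. We give characterizations under additional conditions of symmetry or efficiency, for rules defined on all agendas and a fixed set of agents. With anonymity and a strengthening of neutrality, agenda separability characterizes the rules that add up separable scores of judgment sets. With anonymity and the Pareto principle, including Pareto indifference, it determines exactly one rule for each neutral and separable model of ordinal preferences in which agents like their own ballot best. For Hamming preferences this is the median rule. For three or more agents, we also characterize the median rule without reference to any distance. No reinforcement or continuity axiom is used. The overlapping version behaves differently: with at least 65 agents, no anonymous and neutral rule satisfying it is Pareto efficient, for any of these preference models.
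\end{abstract}

\section{Introduction}

The classical impossibility theorems of judgment aggregation show that deciding each issue on its own is in general too much to ask \cite{LP02,DL07}. Lang, Slavkovik and Vesic \cite{LSV16} proposed to ask for less. Their {\em agenda separability} requires separate treatment only of sub-agendas that are logically independent. Their {\em overlapping agenda separability} extends the requirement to sub-agendas that interact only through shared issues. They tested the main known rules against both properties, and left open the characterization of the rules that satisfy them.

Taken alone, agenda separability allows arbitrary behaviour on agendas that cannot be split (Observation~\ref{obs:free}). We show that this freedom largely disappears once we add a condition of symmetry or efficiency which compares two outcomes at a single profile. The rule must then maximize a sum on {\em every} agenda, including those that cannot be split. For rules defined on all agendas, with a fixed number $n$ of agents, we prove the following.

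\begin{enumerate}
\item An anonymous rule is agenda separable and {\em individually neutral} if and only if it maximizes the sum of the scores that the agents give to a judgment set, for a separable integer scoring function (Theorem~\ref{th:scoring}). This is a converse, for scores of whole judgment sets, of \cite[Proposition~2]{LSV16}.
\item Suppose that each ballot induces an ordinal preference over outcomes, with the ballot on top, in a neutral and separable way. Then exactly one anonymous and agenda separable rule satisfies Pareto efficiency and Pareto indifference (Theorem~\ref{th:pareto}). This axiomatizes the median rule, the reversal scoring rule and the geodesic rule at once. Without anonymity we obtain exactly their weighted versions, with weights in an ordered group.
\item For $n\ge3$, the median rule is the only anonymous and agenda separable rule that satisfies two strengthenings of neutrality and follows the majority on a single issue (Theorem~\ref{th:median}). The Hamming distance is here derived rather than assumed.
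\item For $n\ge65$, no anonymous and neutral rule satisfying overlapping agenda separability is Pareto efficient, whichever preferences of the above kind the agents have (Corollary~\ref{cor:oas}). For Hamming preferences and any $n\ge2$, a neutral rule with both properties is nearly dictatorial (Theorem~\ref{th:veto}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:axioms} presents the additional conditions and the related work. Sections~\ref{sec:as} and~\ref{sec:oas} treat the two forms of separability, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the framework of \cite{LSV16}, over a propositional language with infinitely many atoms. The set of agents $N=\{1,\dots,n\}$, with $n\ge2$, is fixed. An {\em agenda} $\A$ is a finite non-empty set of issues $\{\varphi,\neg\varphi\}$. It comes with a consistent integrity constraint $\Gamma$, which we assume settles none of the issues. We write $\JJ_\A$ for the set of complete $\Gamma$-consistent judgment sets. A {\em profile} is a tuple $P=\langle J_1,\dots,J_n\rangle\in\JJ_\A^n$ of {\em ballots}, and $\rest{P}{\B}$ is its restriction to a sub-agenda $\B$. The set of supporters of $\varphi$ is $N_P(\varphi)=\{i\mid\varphi\in J_i\}$. The Hamming distance is $d_H(I,J)=|I\setminus J|$.

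A {\em rule} $R$ assigns to every constrained agenda and every profile $P$ a non-empty set $R(P)\subseteq\JJ_\A$. By convention, it depends on $\Gamma$ only through $\JJ_\A$. It is {\em resolute} if $R(P)$ is always a singleton, and it {\em refines} $R'$ if $R(P)\subseteq R'(P)$ for all $P$.

An {\em isomorphism} from $\A$ to $\A'$ is a bijection between their formulas that maps issues to issues and $\JJ_\A$ onto $\JJ_{\A'}$. A rule is {\em neutral} if it commutes with isomorphisms, and {\em anonymous} if it is unaffected by permutations of the agents. It is {\em faithful} if $R(\langle I,\dots,I\rangle)=\{I\}$ for all $I$.

A partition $\{\A_1,\A_2\}$ of $\A$ is {\em independent} if $J^1\cup J^2\in\JJ_\A$ for all $J^1\in\JJ_{\A_1}$ and $J^2\in\JJ_{\A_2}$. A rule is {\em agenda separable} (AS) if, for all such partitions and all $P$,
\begin{equation}\label{eq:as}
R(P)=\{J^1\cup J^2\mid J^1\in R(\rest{P}{\A_1}),\ J^2\in R(\rest{P}{\A_2})\}.
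\end{equation}
A cover $\A=\A_1\cup\A_2$ is an {\em independent overlapping decomposition} (IOD) if $J^1\cup J^2\in\JJ_\A$ whenever $J^1\in\JJ_{\A_1}$ and $J^2\in\JJ_{\A_2}$ agree on $\A_1\cap\A_2$. {\em Overlapping agenda separability} (OAS) requires \eqref{eq:as} for every IOD and every $P$ such that each member of $R(\rest{P}{\A_1})$ agrees on $\A_1\cap\A_2$ with each member of $R(\rest{P}{\A_2})$. OAS implies AS.

The {\em sum} $P\oplus P'$ of two profiles, possibly on different agendas, is obtained by renaming atoms apart, taking the union of the agendas and the conjunction of the constraints, and giving each agent the union of her two ballots. The two copies form an independent partition.

The sub-agendas that split off independently from $\A$, together with $\emptyset$ and $\A$, are closed under complement and intersection. For intersection, take $J,K\in\JJ_\A$, replace $J$ by $K$ outside the first sub-agenda, and then also outside the second. The result is consistent, equals $J$ on the intersection, and equals $K$ elsewhere. So $\A$ has a unique finest independent partition. We call its parts the {\em components} of $\A$, and call $\A$ {\em indecomposable} if it has only one.

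\begin{obs}\label{obs:free}
Every choice of non-empty outcome sets on the indecomposable agendas extends to exactly one agenda separable rule, which applies it to each component.
\end{obs}

An {\em ordered group} is an abelian group with a translation-invariant total order, such as $\mathbb Z$, $\mathbb R$, or $\mathbb R^d$ ordered lexicographically.

\begin{definition}[Scoring rules]
A {\em scoring function} $s$ assigns an element $s(I,J)$ of a fixed ordered group to every agenda $\A$ and all $I,J\in\JJ_\A$, invariantly under isomorphisms. It is {\em separable} if
\[s(I,J)=s(I\cap\A_1,J\cap\A_1)+s(I\cap\A_2,J\cap\A_2)\]
for every independent partition. It is {\em faithful} if $s(I,I)>s(I,J)$ whenever $J\ne I$. The rule $R_s$ selects the $J\in\JJ_\A$ that maximize $\sum_i s(J_i,J)$.
\end{definition}

Scores are thus attached to whole judgment sets. The score $-d_H$ gives the median rule $\med$. Dietrich's reversal scores \cite{Die14}, summed over the judgments in $J$, give the reversal scoring rule. The negated geodesic distance of Duddy and Piggins \cite{DP12} gives the geodesic rule. All three functions are separable and faithful.

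\begin{definition}[Coalitional rules]
Given a function $g$ from $2^N$ to an ordered group, the {\em coalitional rule} $R^g$ selects the $J\in\JJ_\A$ that maximize $\sum_{\varphi\in J}g(N_P(\varphi))$. If $g(S)=\sum_{i\in S}w_i$ with all $w_i>0$, it is a {\em weighted median rule}.
\end{definition}

The median rule and the maxcard Condorcet rule $\mcc$ are coalitional rules. We also mention the maximum Condorcet rule $\mc$ and the ranked agenda rule $\ra$, and refer to \cite{LSV16} for the definitions.

\section{Symmetry and Efficiency}\label{sec:axioms}

Suppose that an automorphism of the agenda fixes every ballot and maps $J$ to $J'$. A neutral rule selects both $J$ and $J'$ or neither. We strengthen this requirement in two ways. In the first, the agents may use different automorphisms. In the second, the map has to preserve the supporters of each judgment but need not respect the logic.

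\begin{definition}[Individual and coalitional neutrality]
A rule $R$ is {\em individually neutral} if $J\in R(P)$ implies $J'\in R(P)$ whenever, for each agent $i$, some automorphism of the agenda fixes $J_i$ and maps $J$ to $J'$.

It is {\em coalitionally neutral} if $J\in R(P)$ implies $J'\in R(P)$ whenever $J'\in\JJ_\A$ and some bijection $f\colon J\to J'$ satisfies $N_P(f(\varphi))=N_P(\varphi)$ for all $\varphi\in J$.
\end{definition}

Neither condition says which of two outcomes is better. Both hold for every rule that optimizes a function of the distances $d_H(J_i,J)$. An example is the rule that minimizes the largest distance, which is not agenda separable \cite{LSV16}.

To speak of efficiency we need preferences over outcomes. We do not commit to a particular distance, or to any numerical representation.

\begin{definition}[Preference models]
A {\em preference model} assigns to every agenda $\A$ and every $I\in\JJ_\A$ a weak order $\succsim_I$ on $\JJ_\A$, such that:
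\begin{enumerate}
\item[(i)] $I$ is the unique best element of $\succsim_I$;
\item[(ii)] the assignment is invariant under isomorphisms;
\item[(iii)] if $\{\A_1,\A_2\}$ is an independent partition and $J,J'$ agree on $\A_2$, then $J\succsim_I J'$ if and only if $J\cap\A_1\succsim_{I\cap\A_1}J'\cap\A_1$.
\end{enumerate}
Agent $i$ has the preference $\succsim_{J_i}$. A rule is {\em efficient} if no judgment set is weakly preferred by all agents, and strictly by one, to a selected one. It is {\em Paretian} if it is efficient and, in addition, $J\in R(P)$ implies $J'\in R(P)$ whenever all agents are indifferent between $J$ and $J'$.
\end{definition}

Every separable and faithful scoring function induces a preference model. The next example shows why agenda separability makes efficiency demanding.

\begin{example}\label{ex:rotate}
Three annotators judge $p,q,r,r'$ under the constraint $\neg(p\wedge q\wedge r)\wedge(r\leftrightarrow r')$. The first rejects only $p$, the second only $q$, and the third only $r$ and $r'$. Both $\mc$ and $\ra$ select all three ballots. The annotators' Hamming distances are $(3,3,0)$ to $J_3$ and $(0,2,3)$ to $J_1$, so neither outcome dominates the other.

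Now give them three unrelated tasks of this form, with their roles rotated. By separability, both rules allow the choice of $J_3$ in every task, at distance $6$ from each annotator. Choosing $J_1$ in every task would be at distance $5$ from each.
\end{example}

The closest earlier work is that of Nehring and Pivato. In \cite{NP19} they combine a separability axiom for products of agendas with supermajority efficiency, and obtain additive majority rules with hyperreal weights. In \cite{NP22} they characterize the median rule by ensemble supermajority efficiency, reinforcement and continuity. The step from products of agendas to a cone of revealed comparisons, used in Theorem~\ref{th:master}, follows their approach. We apply it without a majoritarian efficiency axiom, and obtain equality with an additive rule without continuity.

Scoring rules and Kemeny's rule are usually characterized by reinforcement, which varies the electorate \cite{You75,YL78,Mye95,Piv13}. For a fixed electorate, Fishburn \cite{Fis73} characterizes summation rules by a cancellation condition on lists of profiles. Theorem~\ref{th:scoring} rests on the fact that agenda separability turns a list of profiles into one profile, so that cancellation becomes a symmetry condition.

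Theorem~\ref{th:pareto} is in the tradition of Harsanyi \cite{Har55} and Myerson \cite{Mye81}, who derive utilitarianism from the Pareto principle and linearity in lotteries. Here sums of agendas take the place of lotteries, and preferences are ordinal. Building an ordered group from a separable and symmetric preference, as we do in Lemma~\ref{lem:measure}, follows Pivato \cite{Piv14}. Sandomirskiy and Tamuz \cite{ST23} use products of decisions in a similar way to characterize logit choice.

\section{Agenda Separability}\label{sec:as}

We first prove a general representation theorem, and then apply it to the conditions of Section~\ref{sec:axioms}.

\begin{definition}[Statistics]
A {\em statistic} $\sigma$ assigns to each profile $P$ and each $J\in\JJ_\A$ an element $\sigma(P,J)$ of an abelian group $H$. It is invariant under isomorphisms and additive over independent partitions.

A rule is {\em $\sigma$-indifferent} if $J\in R(P)$ and $\sigma(P,J')=\sigma(P,J)$ imply $J'\in R(P)$. Let $Q\subseteq H\setminus\{0\}$ be closed under addition, and possibly empty. A rule is {\em $Q$-efficient} for $\sigma$ if $\sigma(P,J')-\sigma(P,J)\notin Q$ for all $J\in R(P)$ and $J'\in\JJ_\A$.
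\end{definition}

\begin{lemma}\label{lem:neutral}
Every agenda separable and $\sigma$-indifferent rule is neutral.
\end{lemma}
\begin{proof}
Let $f$ be an isomorphism carrying $P$ to $P'$. Passing through a third copy if necessary, we may assume that the two constrained agendas have no atom in common. Take $J\in R(P)$ and $K\in R(P')$. By AS, $J\cup K\in R(P\oplus P')$. The judgment set $f^{-1}(K)\cup f(J)$ has the same statistic, so it is selected too. By AS again, $f(J)\in R(P')$. The same argument applies to $f^{-1}$.
\end{proof}

The next lemma is a standard extension argument.

\begin{lemma}\label{lem:order}
Let $C$ be a submonoid of an abelian group $H$. There is a homomorphism $h$ from $H$ to an ordered group such that, for every $x\in C$, we have $h(x)\ge0$, with equality only if $-x\in C$.
\end{lemma}
\begin{proof}
Let $U=C\cap(-C)$. If $x,y\in C$ and $x+y\in U$, then $-x=y-(x+y)\in C$, so $x\in U$. Let $h$ be the natural map to $V=(H/U)\otimes\mathbb Q$. Its kernel consists of the elements with a positive multiple in $U$. By the first remark, the kernel meets $C$ only in $U$. For the same reason, the non-negative rational multiples of elements of $h(C)$ form a convex cone $K$ with $K\cap(-K)=\{0\}$.

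By Zorn's lemma, $K$ lies in a maximal convex cone $K'$ with this property. If some $v$ were outside $K'\cup(-K')$, then $K'+\mathbb Q_{\ge0}v$ would be a larger one. So $K'$ is the non-negative cone of a total order on $V$.
\end{proof}

Call a homomorphism $h$ from $H$ to an ordered group {\em $Q$-positive} if $h(q)>0$ for all $q\in Q$. Let $R_{h,\sigma}$ be the rule that maximizes $h(\sigma(P,J))$.

\begin{theorem}\label{th:master}
Let $\sigma$ and $Q$ be as above.
\begin{enumerate}
\item[(a)] A neutral and agenda separable rule is $Q$-efficient if and only if it refines $R_{h,\sigma}$ for some $Q$-positive $h$.
\item[(b)] A rule is agenda separable, $Q$-efficient and $\sigma$-indifferent if and only if it equals $R_{h,\sigma}$ for some $Q$-positive $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
The ``if'' parts are immediate. For the converses, $R$ is neutral, by Lemma~\ref{lem:neutral} in case (b). Let
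\[C_R=\{\sigma(P,J)-\sigma(P,J')\mid J\in R(P),\ J'\in\JJ_\A\},\]
where $\A$ and $P$ range over all agendas and profiles. This set contains $0$. It is closed under addition, because by neutrality and AS we can take the sum of two witnessing profiles. Apply Lemma~\ref{lem:order} to $C=C_R+(Q\cup\{0\})$. Since $h\ge0$ on $C_R$, the rule $R$ refines $R_{h,\sigma}$.

Suppose that $h(q)=0$ for some $q\in Q$. Then $-q=x+q'$ with $x\in C_R$ and $q'\in Q\cup\{0\}$. Hence $-x=q+q'\in Q$, contradicting $Q$-efficiency. So $h$ is $Q$-positive, which proves (a).

For (b), let $J'\in R_{h,\sigma}(P)$ and $J\in R(P)$, and put $x=\sigma(P,J)-\sigma(P,J')$. Then $h(x)=0$, so $-x=y+q$ with $y\in C_R$ and $q\in Q\cup\{0\}$. As $x+y\in C_R$, $Q$-efficiency forces $q=0$. Write $y=\sigma(P',K)-\sigma(P',K')$ with $K\in R(P')$. At $P\oplus P'$ the set $J\cup K$ is selected, and $J'\cup K'$ has the same statistic because $x+y=0$. So $J'\cup K'$ is selected, and $J'\in R(P)$ by AS.
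\end{proof}

Anonymity enters through the rotation of Example~\ref{ex:rotate}. For a permutation $\pi$ of $N$, let $P^\pi$ be the permuted profile. Then $\bar\sigma(P,J)=\sum_\pi\sigma(P^\pi,J)$ is again a statistic.

\begin{lemma}\label{lem:anon}
Let $R$ be anonymous, neutral and agenda separable. If $R$ is $\sigma$-indifferent, then it is $\bar\sigma$-indifferent. If $R$ is $Q$-efficient for $\sigma$, then it is $Q$-efficient for $\bar\sigma$.
\end{lemma}
\begin{proof}
Consider the sum of the $n!$ profiles $P^\pi$. The judgment set that equals $J$ in every copy has statistic $\bar\sigma(P,J)$, and it is selected if and only if $J\in R(P)$.
\end{proof}

We can now characterize the scoring rules.

\begin{theorem}\label{th:scoring}
A rule is anonymous, individually neutral and agenda separable if and only if it equals $R_s$ for a separable integer-valued scoring function $s$. Without anonymity, the other two properties characterize the rules that maximize $\sum_i s_i(J_i,J)$ for separable integer-valued scoring functions $s_1,\dots,s_n$.
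\end{theorem}
\begin{proof}
These rules have the stated properties, since their scores are separable and invariant under automorphisms.

Conversely, let a {\em type} be the isomorphism class $[\B,I,J]$ of a triple with $\B$ indecomposable and $I,J\in\JJ_\B$. Let $F$ be the free abelian group on the types, and define
\[\tau(I,J)=\sum_{\B\text{ a component of }\A}[\B,I\cap\B,J\cap\B]\in F.\]
If $\tau(I,J)=\tau(I,J')$, the terms of the two sums can be matched by isomorphisms between components. Together these form an automorphism of $\A$ that fixes $I$ and maps $J$ to $J'$. So an individually neutral rule is $\sigma$-indifferent for the statistic $\sigma(P,J)=(\tau(J_i,J))_{i\in N}\in F^n$.

By Theorem~\ref{th:master}(b) with $Q=\emptyset$, the rule maximizes $\sum_i s_i(J_i,J)$, where $s_i=h_i\circ\tau$ and $h_i$ is the restriction of $h$ to the $i$th factor. If the rule is anonymous, Lemmas~\ref{lem:neutral} and~\ref{lem:anon} allow us to use $\bar\sigma$ instead. Every coordinate of $\bar\sigma(P,J)$ equals $(n-1)!\sum_i\tau(J_i,J)$, so the resulting functions $s_i$ are all equal.

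It remains to make the scores integers. Fix an indecomposable agenda $\B$. The statement that $R$ maximizes the total score at every profile on $\B$ is a finite system of homogeneous linear equations and strict inequalities with integer coefficients. Its unknowns are the scores of the types over $\B$. Suppose it had no rational solution. By Motzkin's transposition theorem, some integer combination of its rows, with non-negative coefficients on the inequalities, would read $0>0$. This is impossible, since the system has a solution in an ordered group. So it has an integer solution.

Choose such a solution for each isomorphism class of indecomposable agendas, and extend the scores by summing over components. The resulting rule agrees with $R$ on indecomposable agendas, and hence everywhere by Observation~\ref{obs:free}.
\end{proof}

We turn to efficiency. The first step is to derive scores from ordinal preferences.

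\begin{lemma}\label{lem:measure}
For every preference model there is a separable and faithful scoring function $s$, with values in an ordered group $G$, such that $J\succsim_I J'$ if and only if $s(I,J)\ge s(I,J')$.
\end{lemma}
\begin{proof}
A {\em change} $c=(I\colon J\to J')$ is a triple of judgment sets on one agenda, taken up to isomorphism. It is {\em good} if $J'\succsim_I J$, {\em strictly good} if $J'\succ_I J$, and {\em null} if $J'\sim_I J$. Its reverse $\bar c$ exchanges $J$ and $J'$. Changes are added by placing them on the sum of their agendas.

By (iii) and transitivity, a sum of two good changes is good, and strictly good if one of them is. Applying this also to reverses, we see that adding a null change does not affect whether a change is good.

An automorphism $f$ that fixes $I$ has finite order, so (ii) gives $f(J)\sim_I J$ for all $J$. Exchanging two copies of an agenda thus shows that $c+\bar c$ is null. Rotating three copies shows that
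\begin{equation}\label{eq:cycle}
(I\colon J\to J')+(I\colon J'\to J'')+(I\colon J''\to J)\quad\text{is null.}
\end{equation}

Write $c\ge d$ if $c+\bar d$ is good. This relation is complete, since $d+\bar c$ is the reverse of $c+\bar d$. It is transitive: if $c+\bar d$ and $d+\bar e$ are good, then so is their sum, from which the null change $d+\bar d$ can be removed. Likewise, $c\ge d$ if and only if $c+e\ge d+e$. The equivalence classes $[c]$ therefore form an ordered group $G$. Its zero is the class of null changes, $-[c]=[\bar c]$, and $[c]\ge0$ exactly when $c$ is good.

Put $s(I,J)=[I\colon I\to J]$. By \eqref{eq:cycle}, $s(I,J')-s(I,J)=[I\colon J\to J']$, so $s$ represents $\succsim_I$. It is invariant and separable by construction, and faithful by (i).
\end{proof}

\begin{theorem}\label{th:pareto}
Fix a preference model, and any separable scoring function $s$, with values in $G$, that represents it.
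\begin{enumerate}
\item[(a)] Exactly one rule is anonymous, agenda separable and Paretian, namely $R_s$. An anonymous, neutral and agenda separable rule is efficient if and only if it refines $R_s$.
\item[(b)] A rule is agenda separable and Paretian if and only if it maximizes $\sum_i h_i(s(J_i,J))$ for some strictly increasing homomorphisms $h_1,\dots,h_n$ from $G$ to a common ordered group. A neutral and agenda separable rule is efficient if and only if it refines such a rule.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma(P,J)=(s(J_i,J))_{i\in N}\in G^n$, and let $Q$ consist of the non-zero vectors with no negative coordinate. Efficiency is $Q$-efficiency, and being Paretian adds $\sigma$-indifference. A homomorphism on $G^n$ is $Q$-positive exactly when it is strictly increasing on each factor. So (b) is an instance of Theorem~\ref{th:master}.

For (a), $R_s$ has the stated properties, and its refinements are efficient. Conversely, every coordinate of $\bar\sigma(P,J)$ equals $(n-1)!\sum_i s(J_i,J)$. By Lemma~\ref{lem:anon}, an efficient rule as in the statement selects only maximizers of this sum. A Paretian rule as in the statement is neutral by Lemma~\ref{lem:neutral}. It is therefore also $\bar\sigma$-indifferent, and selects all the maximizers.
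\end{proof}

\begin{corollary}\label{cor:med}
For Hamming preferences, the agenda separable Paretian rules are exactly the weighted median rules, and $\med$ is the only anonymous one. The reversal scoring rule and the geodesic rule are the only anonymous, agenda separable and Paretian rules for the preferences induced by their respective scores.
\end{corollary}

In particular, every anonymous, neutral and agenda separable rule that does not refine $\med$ is inefficient for Hamming preferences. One may object that these preferences already favour the median rule. We now remove them from the assumptions, starting with a third instance of Theorem~\ref{th:master}.

\begin{proposition}\label{prop:coal}
A rule is agenda separable and coalitionally neutral if and only if it is a coalitional rule $R^g$. If it is also anonymous, $g(S)$ can be chosen to depend only on $|S|$.
\end{proposition}
\begin{proof}
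Let $\sigma(P,J)\in\mathbb Z^{2^N}$ record, for each $S\subseteq N$, the number of $\varphi\in J$ with $N_P(\varphi)=S$. Coalitional neutrality is $\sigma$-indifference. Apply Theorem~\ref{th:master}(b) with $Q=\emptyset$, using $\bar\sigma$ in the anonymous case.
\end{proof}

\begin{theorem}\label{th:median}
Let $n\ge3$. The median rule is the only rule that is anonymous, agenda separable, individually neutral and coalitionally neutral, and that on one-issue agendas selects only the majority judgment whenever there is a strict majority.
\end{theorem}
\begin{proof}
The median rule has these properties. Let $R$ have them too. By Proposition~\ref{prop:coal}, $R=R^g$ with $g$ a function of coalition size. Put $\gamma(k)=g(k)-g(n-k)$. By the assumption on one-issue agendas, $\gamma(k)$ has the sign of $2k-n$. It suffices to show that, for every list $k_1,\dots,k_M\in\{0,\dots,n\}$,
\begin{equation}\label{eq:sign}
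\operatorname{sign}\sum_j\gamma(k_j)=\operatorname{sign}\sum_j(2k_j-n).
\end{equation}
Indeed, if the list gives the numbers of supporters of the judgments in $J\setminus J'$, the two sides are the comparisons of $J$ with $J'$ under $R^g$ and under $\med$.

Call a list {\em balanced} if its entries differ by at most one. For a balanced list \eqref{eq:sign} holds. Either no two of its terms have opposite signs, or $n$ is odd and its entries are $(n\pm1)/2$, on which $\gamma$ takes opposite values.

Now take any list. Let $k^*$ maximize $\gamma(k)$ over $n/2<k<n$. Consider the agenda with atoms $p_1,\dots,p_M$ and $n$ groups of $L$ further atoms, called flags. The constraint says that the flags within a group are equivalent, and that if all flags are true then all the $p_j$ are equivalent. Let agent $i$ accept exactly the groups $i,\dots,i+k^*-1$ modulo $n$. Each group has $k^*$ supporters. Each agent rejects some group, so she may vote freely on the $p_j$. Let $J^+$ and $J^-$ be the two judgment sets that accept all flags, with $J^+$ accepting all the $p_j$ and $J^-$ none.

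Let $P$ be such a profile in which $p_j$ has $k_j$ supporters. Obtain $P'$ by dealing out the same acceptances cyclically over $p_1,\dots,p_M$, one agent after another. Each agent accepts as many $p_j$ in $P'$ as in $P$, and the list of $P'$ is balanced and has the same sum.

Suppose that $R(P)$ and $R(P')$ are contained in $\{J^+,J^-\}$, and take $J\in R(P)$ and $K\in R(P')$. Then $(J,K)$ is selected at $P\oplus P'$. For each agent, exchanging the two copies and suitably permuting the $p_j$ is an automorphism that fixes her ballot and maps $(J,K)$ to $(K,J)$. By individual neutrality and AS, $K\in R(P)$ and $J\in R(P')$. So $R(P)=R(P')$. As the score of $J^+$ minus that of $J^-$ is $\sum_j\gamma(k_j)$ at $P$, equation \eqref{eq:sign} passes from the balanced list to the given one.

It remains to choose $L$ so that the supposition holds. Measure the loss of score relative to following the majority on every issue. Rejecting a group of flags loses $L\gamma(k^*)$. If the list contains no $0$, then $J^+$ loses at most $M\gamma(k^*)$. If it contains no $n$, the same holds for $J^-$. A balanced list cannot contain both. So $L=M+1$ works for every list without $0$, and \eqref{eq:sign} holds for those lists.

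Apply this to the list with one entry $n$ and $n+1$ entries $n-k^*$. We get $\gamma(n)<(n+1)\gamma(k^*)$. Hence $J^+$ loses at most $(n+1)M\gamma(k^*)$ for any list, and $L=(n+1)M+1$ always works.
\end{proof}

Preference agendas are indecomposable \cite{LSV16}, so agenda separability says nothing about a rule defined only on them. The same method applies, however, to a natural substitute. Consider rules that map profiles of linear orders, on arbitrary finite sets of alternatives, to non-empty sets of linear orders. Call such a rule {\em split separable} if, whenever all agents rank a set $X$ above its complement $Y$, the selected orders are exactly the concatenations of an order selected on $X$ with an order selected on $Y$.

\begin{proposition}\label{prop:kemeny}
Kemeny's rule is the only anonymous and split separable rule that selects both or neither of two orders whenever each agent is at the same Kendall distance from the two.
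\end{proposition}
\begin{proof}
Kemeny's rule has these properties. It is split separable because moving $X$ above $Y$, while keeping the order within each, removes disagreements and creates none.

Let $R$ have these properties. The proof of Lemma~\ref{lem:neutral}, with concatenation in place of the sum, shows that $R$ commutes with renamings of the alternatives. Let $J\in R(P)$, let $K$ be a Kemeny order, and let $\delta\ge0$ be the difference between their total distances to $P$. Concatenate $n$ copies of $P$ with the agents rotated, and append $2\delta$ alternatives that all agents rank in the same way.

The rule selects the order that uses $J$ in every copy and ends with the unanimous order. Replace $J$ by $K$ in every copy, and swap $\delta$ disjoint adjacent pairs of the appended alternatives. No agent's distance changes, so the new order is selected too. By split separability, $\delta=0$ and $K\in R(P)$.
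\end{proof}

\section{Overlapping Agenda Separability}\label{sec:oas}

The median rule and the reversal scoring rule fail OAS \cite[Proposition~5]{LSV16}. We show that, for enough agents, no other choice of faithful scores and no way of breaking ties can repair this. The scores may depend arbitrarily on the logical structure of the agenda, so the proof uses only their symmetries.

\begin{theorem}\label{th:oas}
Let $n\ge65$, and let $s$ be a faithful scoring function. No rule that refines $R_s$ satisfies OAS.
\end{theorem}
\begin{proof}
Suppose that $R$ does. The {\em star} with $k$ branches is the agenda on the atoms $z,a_1,b_1,\dots,a_k,b_k$, with the constraint that for each $j$ exactly one of $z,a_j,b_j$ is true. We identify its judgment sets with $z$ and the words in $\{a,b\}^k$. Each branch includes the issue $z$. Any two non-empty sets of branches that cover the star form an IOD.

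On a single branch, automorphisms permute the three judgment sets arbitrarily. Since $s$ is faithful, $R_s$ is plurality voting there. Adding one branch at a time, OAS gives the following.
\begin{quote}
$(*)$ If $z$ is the unique plurality winner on every branch, then $R$ selects only $z$. If $a$ is the unique plurality winner on every branch, then $R$ selects only $a^k$.
\end{quote}

Let $P(t;\beta_1,\dots,\beta_k)$ be a profile in which $t$ agents vote $z$, $\beta_j$ agents vote for the word whose only $b$ is in position $j$, and all others vote $a^k$. On branch $j$, the votes for $z$, $a$ and $b$ number $t$, $n-t-\beta_j$ and $\beta_j$.

Permutations of the branches fix $z$ and $a^k$. So the total score of $z$ minus that of $a^k$ depends only on $k$, $t$ and $\sum_j\beta_j$. Write $\Delta_k(t)$ for this difference when $\sum_j\beta_j=16$. It is strictly increasing in $t$, since increasing $t$ replaces a ballot $a^k$ by a ballot $z$, and $s$ is faithful.

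Choose $c\in\{4,5\}$ with the parity of $n$, and fix $t=(n-c)/2\ge30$.

\smallskip\noindent\textbf{Step 1: $\Delta_{16}(t)<0$.}
At $P(t+1;1,\dots,1)$, with $16$ branches, each branch has $t+1$ votes for $z$, $t+c-2\ge t+2$ votes for $a$, and one for $b$. By $(*)$, $a^{16}$ is selected. So $\Delta_{16}(t)<\Delta_{16}(t+1)\le0$.

\smallskip\noindent\textbf{Step 2: $\Delta_2(t)>0$.}
At $P(t-1;8,8)$, each branch has $t-1$ votes for $z$, $t+c-7\le t-2$ votes for $a$, and $8$ for $b$. By $(*)$, $z$ is selected. So $\Delta_2(t)>\Delta_2(t-1)\ge0$.

\smallskip\noindent\textbf{Step 3: $R_s(P(t;16,0))=\{z\}$.}
By Step 2, $z$ has a higher total score than $aa$. It suffices to show that no other word $w$ has a higher total score than $aa$. Put
\[u=s(aa,aa)-s(aa,w)>0,\qquad v=s(ba,aa)-s(ba,w).\]
At $P(0;32,0)$, $a$ wins on both branches because $n\ge65$. By $(*)$, $aa$ is selected, and so $(n-32)u+32v\ge0$.

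A ballot $z$ gives the same score to all words, since exchanging $a_j$ and $b_j$ fixes $z$. Hence at $P(t;16,0)$ the lead of $aa$ over $w$ is $(n-t-16)u+16v$. Twice this lead is $(n+c-32)u+32v$, which is positive.

\smallskip\noindent\textbf{Step 4: the contradiction.}
Consider $P(t;16,0,\dots,0)$ with $16$ branches. For each $j\ge2$, its restriction to branches $1$ and $j$ is the profile of Step 3, where $R$ selects only $z$. Apply OAS successively to the sets of branches $\{1,\dots,j-1\}$ and $\{1,j\}$, for $j=3,\dots,16$. It follows that $R$ selects $z$ on the whole star. But by Step 1, $z$ has a lower total score than $a^{16}$.
\end{proof}

\begin{corollary}\label{cor:oas}
Let $n\ge65$, and let $R$ be an anonymous rule that satisfies OAS.
\begin{enumerate}
\item[(a)] If $R$ is neutral, then there is no preference model for which $R$ is efficient.
\item[(b)] If $R$ is faithful, then it is not individually neutral.
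\end{enumerate}
\end{corollary}
\begin{proof}
OAS implies AS. In case (a), an efficient $R$ would refine $R_s$ for a faithful $s$, by Lemma~\ref{lem:measure} and Theorem~\ref{th:pareto}(a). In case (b), an individually neutral $R$ would equal some $R_s$ by Theorem~\ref{th:scoring}, and $s$ would be faithful because $R$ is. Both contradict Theorem~\ref{th:oas}.
\end{proof}

The rules $\mc$ and $\ra$ satisfy OAS \cite[Proposition~4]{LSV16}. So for $n\ge65$, the inefficiency seen in Example~\ref{ex:rotate} cannot be removed by changing the preference model.

For coalitionally neutral rules, and for Hamming preferences, we can drop both anonymity and the lower bound on $n$. Let $W$ be a family of coalitions, possibly empty, that all contain some fixed agent. The {\em veto rule} for $W$ selects all $J\in\JJ_\A$ that contain every $\varphi$ with $N_P(\varphi)\in W$. That agent's ballot is always among them. These rules resemble Brown's collegial rules \cite{Bro75}.

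\begin{lemma}\label{lem:veto}
For a coalitional rule $R^g$, let $W=\{S\mid g(S)>g(N\setminus S)\}$. If some agent belongs to every member of $W$, then $R^g$ is the veto rule for $W$. Otherwise $R^g$ is not resolute, and no rule that refines it satisfies OAS.
\end{lemma}
\begin{proof}
For $S\in W$, put $\gamma(S)=g(S)-g(N\setminus S)>0$. The rule $R^g$ minimizes the sum of $\gamma(N_P(\varphi))$ over the rejected $\varphi$ with $N_P(\varphi)\in W$. In the first case the common agent's ballot makes this sum zero, and the claim follows.

In the second case, list $W$ as $S_1,\dots,S_q$ with $\gamma(S_q)$ smallest, and put $S_{q+1}=S_q$. Take $q+1$ groups of atoms, the first $q$ of size $4$ and the last of size $\ell$. The constraint says that the atoms within a group are equivalent, and that not all groups are true. Let exactly the agents in $S_j$ accept group $j$. All ballots are consistent, because no agent belongs to every $S_j$.

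For $\ell=3$, the only outcome of $R^g$ rejects just the last group. For $\ell=4$, rejecting group $q$ and rejecting group $q+1$ are both optimal, so $R^g$ is not resolute. For $\ell=5$, every outcome accepts the last group.

The agenda with $\ell=5$ is the union of two agendas with $\ell=3$ that share the first $q$ groups and one atom of the last. This is an IOD, since the shared issues determine all the others. OAS would therefore require the last group to be rejected.
\end{proof}

\begin{theorem}\label{th:veto}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] A rule is coalitionally neutral and satisfies OAS if and only if it is a veto rule.
\item[(b)] A rule is coalitionally neutral, agenda separable and resolute if and only if it is a dictatorship.
\item[(c)] A neutral rule satisfying OAS is efficient for Hamming preferences if and only if there is an agent $i$ such that, on every agenda, every outcome contains each judgment accepted by $i$ and at least one other agent.
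\end{enumerate}
\end{theorem}
\begin{proof}
(a) Necessity follows from Proposition~\ref{prop:coal} and Lemma~\ref{lem:veto}. Conversely, the veto rule for $W$ is $R^g$ with $g$ the indicator function of $W$. It selects $J\in\JJ_\A$ exactly when it selects the restrictions of $J$ to both parts of a cover of $\A$, and this gives OAS.

(b) By the same two results, such a rule is a veto rule, with common agent $i$ say. Resoluteness on one-issue agendas forces $W$ to contain $S$ or $N\setminus S$ for every $S$. So $W=\{S\mid i\in S\}$ and $R(P)=\{J_i\}$. Conversely, a dictatorship is a resolute veto rule.

(c) By Theorem~\ref{th:pareto}(b), an efficient rule as in the statement refines a weighted median rule. By Lemma~\ref{lem:veto}, some agent $i$ belongs to every coalition that outweighs its complement. Hence $w_i\ge\sum_{j\ne i}w_j$. All weights are positive, so every $S\supsetneq\{i\}$ belongs to $W$, and by Lemma~\ref{lem:veto} every outcome contains the judgments supported by such coalitions. Conversely, a rule with the stated property refines the weighted median rule with $w_i=n-1$ and all other weights $1$, and so it is efficient.
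\end{proof}

\section{Discussion}\label{sec:disc}

Agenda separability was introduced as a test that some rules pass and others fail. We have shown that it also serves as a characterizing axiom. With symmetry it yields the separable scoring rules and the coalitional rules. With anonymity and the Pareto principle it yields one rule for each preference model. For at least 65 agents, its overlapping version rules out efficiency for anonymous and neutral rules.

Lang, Slavkovik and Vesic distinguish agenda separability from reinforcement, which splits the electorate instead of the agenda. Under the Pareto principle the first implies the second. The function $s$ of Lemma~\ref{lem:measure} does not depend on $n$. So a rule that is anonymous, agenda separable and Paretian for one preference model and all electorates is the single scoring rule $R_s$, which satisfies reinforcement.

Our results do not describe all rules that satisfy OAS. In particular, they do not characterize $\mc$ or $\ra$. They also require the rule to be defined on arbitrarily large agendas. We have not optimized the bound of $65$ agents, and we do not know whether Theorem~\ref{th:oas} holds for every $n\ge3$.

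\end{document}
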